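# A Short Proof of the Joint-Spectral-Radius Error Bounds for Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning is a standard method for computing optimal action values from samples. Lee recently proved finite-time error bounds for constant-step-size Q-learning whose exponential rate is governed by the joint spectral radius (JSR) of an associated switching linear system (SLS). We give a short, self-contained proof of all of these bounds. The JSR is applied to a noise-free iteration, and the noise is controlled by one scalar second-moment recursion. Passing from i.i.d. to Markovian observations costs one telescoping identity and requires no Poisson equation. The argument also removes a transient term, lowers the noise floors, and allows the Markov chain to start from any distribution.

## 1 Introduction

Q-learning [1] estimates the optimal Q-function of a discounted Markov decision process (MDP) by updating one table entry per observed transition. Its asymptotic convergence is classical [2]. Finite-time analyses, mostly based on contraction or monotonicity of the Bellman operator, include [3–7].

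A second line of work treats the error as the state of an SLS [8, 9]. Lee [10] gave an exact representation of this kind (Theorem 1 there) and derived a finite-time error bound at any rate above the JSR. That main result has three forms: a Lyapunov bound (Theorem 2), a bound with an $O(\sqrt\alpha)$ noise floor for i.i.d. observations and step size $\alpha$ (Theorem 3), and its Markovian counterpart (Theorem 4).

The last two are proved in [10] by passing the noise through a fixed-policy matrix filter and splitting the error into four processes. The i.i.d. case then uses a matrix covariance recursion. The Markovian case solves a Poisson equation for every Q-table, shows that the solution is measurable, bounded and Lipschitz in the table, and estimates two martingales and a remainder. The later i.i.d. analysis [11] keeps the fixed-policy filter and the extra transient term that it creates.

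This paper replaces that machinery with one auxiliary table $U_k$, which moves toward the exact Bellman target of the current iterate $Q_k$ at the mean update rates. The proof rests on three facts.

1. By contraction, $U_k$ stays near the noise-free iteration as long as it stays near $Q_k$.
2. Each coordinate of $Q_k-U_k$ obeys a scalar linear recursion. Squaring it leaves one cross term, which vanishes for i.i.d. observations.
3. Both tables are bounded and move by $O(\alpha)$ per step on every path. For Markovian observations, the cross term therefore telescopes into a sum of mixing coefficients.

The ingredients have precedents. Subtracting an averaged noise process is a familiar device [2, 4, 12, 13]; see also the elementary treatment of contractive stochastic approximation in [14]. The closest decomposition is that of Qu and Wierman [5], who use random diagonal weights, condition at a fixed lag, and apply a concentration inequality for shifted martingales. Combining mixing with slow motion of the iterates is the idea of [15, 16]. Our telescoping step is related to the summation by parts in the Poisson-equation method [17], but is applied to a single scalar expectation. What we contribute is a combination of these ideas that gives a short proof of the JSR bounds.

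We keep the theorem numbers of [10]. Theorems 1 and 2 have the same conclusions as there, and their proofs condense the original ones. Theorems 3 and 4 are stronger than the originals and are proved by the route above. No result of [10] is assumed. We do not claim optimal noise floors; sharp sample complexities are the subject of [6, 7].

## 2 Preliminaries

### 2.1 Notation

We write $e_x$ for the standard basis vector of coordinate $x$ and $\operatorname{co}$ for the convex hull. The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the usual vector norms and their induced matrix norms. The total variation distance is $\|p-q\|_{\rm TV}=\frac12\sum_x|p(x)-q(x)|$. It bounds $|p(x)-q(x)|$ for each $x$.

### 2.2 Switching linear system (SLS)

An SLS is a recursion $z_{k+1}=A_kz_k$ whose matrices are chosen from a given family $\mathcal H$.

**Definition 1** ([18]). The JSR of a finite family $\mathcal H$ is
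$$
\rho(\mathcal H):=\lim_{\ell\to\infty}\ \max_{A_1,\dots,A_\ell\in\mathcal H}\|A_\ell\cdots A_1\|^{1/\ell}.
$$

The limit exists by submultiplicativity and is the same for all norms. For $\beta>\rho(\mathcal H)$, the root test gives
$$
\sum_{\ell\ge0}\beta^{-2\ell}\max_{A_1,\dots,A_\ell\in\mathcal H}\|A_\ell\cdots A_1\|^2<\infty, \tag{1}
$$
where an empty product is $I$. Replacing $\mathcal H$ by $\operatorname{co}(\mathcal H)$ does not change these maxima, because a product of convex combinations is a convex combination of products.

### 2.3 Discounted Markov decision processes and Bellman operator

The MDP has finite state and action sets $\mathcal S,\mathcal A$, transition probabilities $P(s'\mid s,a)$, rewards $r(s,a,s')$, and discount factor $\gamma\in(0,1)$. Put $n:=|\mathcal S||\mathcal A|$ and $R_{\max}:=\max|r|$. We view $P$ as an $n\times|\mathcal S|$ stochastic matrix, and $R\in\mathbb R^n$ is the vector of expected rewards. For a table $Q\in\mathbb R^n$, set
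$$
V_Q(s):=\max_aQ(s,a),\qquad F(Q):=R+\gamma PV_Q .
$$
The map $F$ is a $\gamma$-contraction in $\|\cdot\|_\infty$, and $Q^*$ is its fixed point. A stochastic policy $\mu$ defines the stochastic matrix $\Pi^\mu$ by $(\Pi^\mu Q)(s):=\sum_a\mu(a\mid s)Q(s,a)$. The set of deterministic policies is $\Theta$.

### 2.4 Q-learning setting

At time $k$ the algorithm observes a pair $X_k=(s_k,a_k)$ and a successor state $s'_k$, and performs
$$
Q_{k+1}=Q_k+\alpha\delta_ke_{X_k},\qquad \delta_k:=r(s_k,a_k,s'_k)+\gamma V_{Q_k}(s'_k)-Q_k(X_k).
$$
Let $d$ be a probability distribution on $\mathcal S\times\mathcal A$. In the *i.i.d. model*, the observations $(X_k,s'_k)$ are independent with law $d(s,a)P(s'\mid s,a)$, and $\mathcal F_k$ is generated by the observations before time $k$. Section 5 describes the Markovian model.

**Assumption 1.** All entries of $d$ are positive, $0<\alpha<1$, and $Q_0$ is deterministic.

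This assumption is in force throughout. Let $D:=\operatorname{diag}(d)$, and let $d_{\min},d_{\max}$ be the extreme entries of $d$. Define
$$
\rho_{\rm row}:=1-\alpha d_{\min}(1-\gamma),\qquad \kappa:=\frac{\gamma d_{\max}}{d_{\min}(1-\gamma)},
$$
$$
B_0:=\max\Big\{\|Q_0\|_\infty,\frac{R_{\max}}{1-\gamma}\Big\},\qquad B:=R_{\max}+(1+\gamma)B_0,\qquad W_{\max}:=B^2 .
$$
In either observation model, the mean update and the noise are
$$
G(Q):=Q+\alpha D(F(Q)-Q),\qquad w_k:=\delta_ke_{X_k}-D(F(Q_k)-Q_k).
$$
Thus
$$
Q_{k+1}=G(Q_k)+\alpha w_k,\qquad G(Q^*)=Q^*. \tag{2}
$$

## 3 SLS representation of Q-learning

Define
$$
M_\mu:=I-\alpha D+\alpha\gamma DP\Pi^\mu,\qquad \mathcal M_\alpha:=\{M_\pi:\pi\in\Theta\}.
$$
The next lemma is the linearization of the maximum used in [10], where it is credited to Goyal and Grand-Clément [19]. We state it for an arbitrary pair of tables.

**Lemma 1.** For all $Q,Q'\in\mathbb R^n$ there is a stochastic policy $\mu$, Borel measurable in $(Q,Q')$, such that
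$$
G(Q)-G(Q')=M_\mu(Q-Q').
$$
Every $M_\mu$ is entrywise nonnegative, belongs to $\operatorname{co}(\mathcal M_\alpha)$, and satisfies $\|M_\mu\|_\infty=\rho_{\rm row}$.

**Theorem 1.** In the i.i.d. model there are $\mathcal F_k$-measurable stochastic policies $\mu_k$ with
$$
Q_{k+1}-Q^*=M_{\mu_k}(Q_k-Q^*)+\alpha w_k,\qquad \mathbb E[w_k\mid\mathcal F_k]=0 .
$$
In particular, $\mathbb E[Q_{k+1}-Q^*\mid\mathcal F_k]=M_{\mu_k}(Q_k-Q^*)$.

Appendix B proves both statements. Lemma 1 shows that $\rho(\mathcal M_\alpha)\le\rho_{\rm row}<1$. For the rest of the paper, fix any $\varepsilon>0$ with
$$
\beta:=\rho(\mathcal M_\alpha)+\varepsilon<1,
$$
and put
$$
K_\beta:=\sup_{\ell\ge0}\ \beta^{-\ell}\max_{A_1,\dots,A_\ell\in\operatorname{co}(\mathcal M_\alpha)}\|A_\ell\cdots A_1\|_\infty .
$$
This is the constant used in [10], and it is finite by (1).

The *noise-free iteration* is $\bar Q_{k+1}:=G(\bar Q_k)$ with $\bar Q_0:=Q_0$. By Lemma 1, each step multiplies $\bar Q_k-Q^*$ by a matrix in $\operatorname{co}(\mathcal M_\alpha)$. Hence
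$$
\|\bar Q_k-Q^*\|_\infty\le K_\beta\beta^k\|Q_0-Q^*\|_\infty . \tag{3}
$$
Theorems 3 and 4 use the JSR only through (3).

## 4 Finite-time error bound under i.i.d. observation

We begin with the Lyapunov bound. Its certificate, taken from [10] and of the type introduced in [18, 20], is
$$
V_\varepsilon^\infty(z):=\sum_{\ell\ge0}\beta^{-2\ell}\max_{\pi_1,\dots,\pi_\ell\in\Theta}\|M_{\pi_\ell}\cdots M_{\pi_1}z\|_2^2 .
$$
By (1) there is a constant $C_\varepsilon\ge1$ such that
$$
\|z\|_2^2\le V_\varepsilon^\infty(z)\le C_\varepsilon\|z\|_2^2\qquad(z\in\mathbb R^n). \tag{4}
$$
Any such constant may be used below.

**Theorem 2.** In the i.i.d. model, for every $k\ge0$,
$$
\mathbb E\,V_\varepsilon^\infty(Q_k-Q^*)\le\beta^{2k}V_\varepsilon^\infty(Q_0-Q^*)+\alpha^2C_\varepsilon^2W_{\max}\frac{1-\beta^{2k}}{1-\beta^2}, \tag{5}
$$
$$
\mathbb E\|Q_k-Q^*\|_\infty\le\sqrt{C_\varepsilon}\,\beta^k\|Q_0-Q^*\|_2+\alpha C_\varepsilon\sqrt{\frac{W_{\max}}{1-\beta^2}} . \tag{6}
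$$

Appendix C derives both bounds from one pathwise inequality. Lee cautions that the last term of (6) need not vanish with $\alpha$. In fact, when $n\ge2$ it never improves on boundedness of the iterates, so the substance of the main result lies in Theorems 3 and 4. The following observation is not needed elsewhere.

**Proposition 1.** If $n\ge2$, then on every sample path
$$
\|Q_k-Q^*\|_\infty\le\sqrt{W_{\max}}\le\sqrt{\frac{W_{\max}}{\alpha}}\le\alpha C_\varepsilon\sqrt{\frac{W_{\max}}{1-\beta^2}} .
$$

*Proof.* The fixed-point equation gives $\|Q^*\|_\infty\le R_{\max}/(1-\gamma)\le R_{\max}+\gamma B_0$. Together with $\|Q_k\|_\infty\le B_0$ (Lemma 2 in Appendix A), this proves the first inequality. The second holds because $\alpha<1$.

Choose $x$ with $d(x)\le1/2$, and any $\pi\in\Theta$. The matrix $M_\pi$ is nonnegative and its $(x,x)$ entry is at least $1-\alpha/2$. Therefore $\|M_\pi^\ell e_x\|_2^2\ge(1-\alpha)^\ell$, and (4) gives $C_\varepsilon\ge\sum_{\ell\ge0}(1-\alpha)^\ell\beta^{-2\ell}$. Since $\beta<1$, we get $\alpha C_\varepsilon\ge1$. Since the series converges, $1-\beta^2<\alpha$. ∎

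To obtain a vanishing noise floor, define the auxiliary table
$$
U_{k+1}:=(I-\alpha D)U_k+\alpha DF(Q_k),\qquad U_0:=Q_0, \tag{7}
$$
and put $y_k:=Q_k-U_k$. Subtracting (7) from (2) cancels the Bellman target:
$$
y_{k+1}=(I-\alpha D)y_k+\alpha w_k,\qquad y_0=0. \tag{8}
$$
The matrix in (8) is diagonal, so $y_k$ can be estimated one coordinate at a time.

**Theorem 3.** In the i.i.d. model, for every $k\ge0$,
$$
\mathbb E\|Q_k-Q^*\|_\infty\le K_\beta\beta^k\|Q_0-Q^*\|_\infty+(1+\kappa)\sqrt{n\alpha W_{\max}} . \tag{9}
$$

See Appendix D for the proof. In our notation, the bound of [10, Theorem 3] is
$$
\big(K_\beta\beta^k+2\alpha\gamma d_{\max}K_\beta^2\,k\beta^{k-1}\big)\|Q_0-Q^*\|_\infty+(1+2\kappa)\,n\sqrt{\frac{\alpha W_{\max}}{d_{\min}(1-\gamma)}} . \tag{10}
$$
Since $n\ge1$ and $d_{\min}(1-\gamma)\le1$, (9) implies that theorem term by term.

## 5 Finite-time error bound under Markovian observation

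Now the observations come from one trajectory of a behavior policy $b$. That is, $s'_k=s_{k+1}$, and $(X_k)$ is a Markov chain with kernel
$$
P^b\big((s,a),(s',a')\big):=P(s'\mid s,a)\,b(a'\mid s').
$$

**Assumption 2.** The distribution $d$ is stationary for $P^b$, and for some $t_{\rm mix}\ge1$,
$$
\max_x\|(P^b)^\ell(x,\cdot)-d\|_{\rm TV}\le2^{-\lfloor\ell/t_{\rm mix}\rfloor}\qquad(\ell\ge0).
$$

This is the mixing condition of [10]. That paper also requires $X_0\sim d$, which we do not need.

**Theorem 4.** Under Assumptions 1 and 2, for any law of $X_0$ and every $k\ge0$,
$$
\mathbb E\|Q_k-Q^*\|_\infty\le K_\beta\beta^k\|Q_0-Q^*\|_\infty+8(1+\kappa)\sqrt{\frac{n\,\alpha\,t_{\rm mix}W_{\max}}{d_{\min}}} . \tag{11}
$$

Appendix E contains the proof. The bound of [10, Theorem 4] has the same transient as (10) and the noise floor
$$
128(1+2\kappa)\,n^2\sqrt{W_{\max}}\left(t_{\rm mix}\sqrt{\frac{\alpha}{d_{\min}(1-\gamma)}}+\frac{\alpha t_{\rm mix}}{d_{\min}(1-\gamma)}\right).
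$$
The first of these two summands already dominates the noise floor in (11). Thus (11) implies that theorem for all admissible parameters.

## 6 Numerical illustration

The i.i.d. example in [10, Section 6] has $n=4$, $\gamma=0.9$, $d_{\min}=0.1$ and $d_{\max}=0.4$, so $\kappa=36$. The noise floor is $2920\sqrt{\alpha W_{\max}}$ in (10) and $74\sqrt{\alpha W_{\max}}$ in (9). Both remain conservative. They fall below the pathwise bound $\sqrt{W_{\max}}$ only for $\alpha$ less than about $1.2\times10^{-7}$ and $1.8\times10^{-4}$, respectively.

## 7 Conclusion

The JSR bounds for Q-learning separate into a deterministic statement and a stochastic one. The noise-free iteration converges at every rate above the JSR, and Q-learning stays within expected distance $O(\sqrt\alpha)$ of that iteration at all times. One auxiliary table and one scalar recursion prove the second statement in both observation models.

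# Appendix

## A Boundedness and noise variance

The following estimates are standard; for the boundedness induction, see [21].

**Lemma 2.** On every sample path and for all $k\ge0$,
$$
\|Q_k\|_\infty,\ \|F(Q_k)\|_\infty,\ \|U_k\|_\infty\le B_0\le B,\qquad |\delta_k|,\ \|F(Q_k)-Q_k\|_\infty\le B .
$$
In the i.i.d. model, $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\mathbb E[w_k(x)^2]\le d(x)B^2$ for every $x$.

*Proof.* If $\|Q_k\|_\infty\le B_0$, then the sampled target $r(s_k,a_k,s'_k)+\gamma V_{Q_k}(s'_k)$ and all entries of $F(Q_k)$ have modulus at most $R_{\max}+\gamma B_0\le B_0$. Each entry of $Q_{k+1}$ or $U_{k+1}$ is a convex combination of its previous value and one of these numbers. Induction gives the first group of bounds. The second follows because $B=(R_{\max}+\gamma B_0)+B_0$.

In the i.i.d. model, $w_k(x)$ is $\mathbf 1\{X_k=x\}\delta_k$ minus its conditional mean given $\mathcal F_k$. It is therefore conditionally centered, with second moment at most $\mathbb E[\mathbf 1\{X_k=x\}\delta_k^2]\le d(x)B^2$. ∎

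## B Proofs of Lemma 1 and Theorem 1

Put $z:=Q-Q'$. For a state $s$, let $a$ and $a'$ be the first maximizers of $Q(s,\cdot)$ and $Q'(s,\cdot)$ in a fixed ordering of $\mathcal A$. Then
$$
z(s,a')\le V_Q(s)-V_{Q'}(s)\le z(s,a).
$$
So the middle term equals $\theta z(s,a)+(1-\theta)z(s,a')$ for some $\theta\in[0,1]$. This $\theta$ is unique unless the endpoints coincide, in which case take $\theta=0$. Setting $\mu(\cdot\mid s):=\theta e_a+(1-\theta)e_{a'}$ defines a Borel function of $(Q,Q')$ with $V_Q-V_{Q'}=\Pi^\mu z$. Hence $G(Q)-G(Q')=M_\mu z$.

For any stochastic policy $\mu$, draw $\pi(s)\sim\mu(\cdot\mid s)$ independently over the states. Then $M_\mu=\mathbb E M_\pi\in\operatorname{co}(\mathcal M_\alpha)$. The entries of $M_\mu$ are nonnegative because $\alpha d(x)<1$, and row $x$ sums to $1-\alpha(1-\gamma)d(x)$. This proves Lemma 1.

Theorem 1 follows from (2), Lemma 1 for the pair $(Q_k,Q^*)$, and Lemma 2. ∎

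## C Proof of Theorem 2

Write $C:=C_\varepsilon$ and $p:=\sqrt{V_\varepsilon^\infty}$. Since $p$ is the $\ell^2$ norm of a sequence of seminorms and satisfies (4), it is a norm. Shifting the index in the defining series gives, for $\pi\in\Theta$,
$$
p(M_\pi z)^2\le\beta^2\big(p(z)^2-\|z\|_2^2\big)\le\beta^2(1-1/C)\,p(z)^2 .
$$
By the triangle inequality, $p(Mz)\le\beta\sqrt{1-1/C}\,p(z)$ for all $M\in\operatorname{co}(\mathcal M_\alpha)$. Theorem 1, the bound $p(w_k)\le\sqrt C\|w_k\|_2$, and Cauchy–Schwarz in $\mathbb R^2$ now give
$$
\begin{aligned}
p(Q_{k+1}-Q^*)^2&\le\Big(\sqrt{1-1/C}\cdot\beta\,p(Q_k-Q^*)+\sqrt{1/C}\cdot\alpha C\|w_k\|_2\Big)^2\\
&\le\beta^2p(Q_k-Q^*)^2+\alpha^2C^2\|w_k\|_2^2 .
\end{aligned}
$$
By Lemma 2, $\mathbb E\|w_k\|_2^2\le W_{\max}$. Taking expectations and iterating proves (5). By (4) and Jensen's inequality, $\mathbb E\|Q_k-Q^*\|_\infty\le(\mathbb E\,p(Q_k-Q^*)^2)^{1/2}$. Then (5), (4) and $\sqrt{u+v}\le\sqrt u+\sqrt v$ give (6). ∎

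## D Proof of Theorem 3

The following reduction holds in both observation models.

**Lemma 3.** If $\mathbb E[y_k(x)^2]\le v$ for all $k$ and $x$, then for all $k$,
$$
\mathbb E\|Q_k-Q^*\|_\infty\le K_\beta\beta^k\|Q_0-Q^*\|_\infty+(1+\kappa)\sqrt{nv}.
$$

*Proof.* We have $\mathbb E\|y_k\|_\infty\le(\mathbb E\|y_k\|_2^2)^{1/2}\le\sqrt{nv}$. Definition (7) can be written as
$$
U_{k+1}=G(U_k)+\alpha D\big(F(Q_k)-F(U_k)\big).
$$
In $\|\cdot\|_\infty$, the map $F$ is $\gamma$-Lipschitz, and $G$ is $\rho_{\rm row}$-Lipschitz by Lemma 1. Hence
$$
\|U_{k+1}-\bar Q_{k+1}\|_\infty\le\rho_{\rm row}\|U_k-\bar Q_k\|_\infty+\alpha\gamma d_{\max}\|y_k\|_\infty .
$$
Since $U_0=\bar Q_0$ and $\alpha\gamma d_{\max}=(1-\rho_{\rm row})\kappa$, induction gives $\mathbb E\|U_k-\bar Q_k\|_\infty\le\kappa\sqrt{nv}$. Therefore $\mathbb E\|Q_k-\bar Q_k\|_\infty\le(1+\kappa)\sqrt{nv}$. Adding (3) finishes the proof. ∎

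Fix a coordinate $x$ and put $m_k:=\mathbb E[y_k(x)^2]$, so that $m_0=0$. Squaring (8) and using $0<1-\alpha d(x)<1$ gives, in both models,
$$
m_{k+1}\le(1-\alpha d(x))\,m_k+2\alpha\,\big|\mathbb E[y_k(x)w_k(x)]\big|+\alpha^2\,\mathbb E[w_k(x)^2]. \tag{12}
$$
In the i.i.d. model, $y_k$ is $\mathcal F_k$-measurable. By Lemma 2 the cross term vanishes and the last term is at most $\alpha^2d(x)B^2$. Induction gives $m_k\le\alpha B^2$, and Lemma 3 with $v=\alpha W_{\max}$ proves (9). ∎

## E Proof of Theorem 4

We use (12) again, and the task is to bound its cross term. Fix $x$ and put
$$
\chi_k:=\mathbf 1\{X_k=x\},\qquad g_k:=(F(Q_k)-Q_k)(x),\qquad Z_k:=y_k(x)\,g_k .
$$
These variables and $y_k$ are measurable with respect to $\mathcal G_k:=\sigma(X_0,\dots,X_k)$, and $Z_0=0$. Since $w_k(x)=\chi_k\delta_k-d(x)g_k$,
$$
|w_k(x)|\le2B,\qquad \mathbb E[w_k(x)\mid\mathcal G_k]=(\chi_k-d(x))\,g_k . \tag{13}
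$$

By Lemma 2, $|g_k|\le B$ and $|y_k(x)|\le2B$. In one step, $Q_k$ moves by at most $\alpha B$ and $U_k$ by at most $2\alpha B$ in $\|\cdot\|_\infty$. Thus $y_k(x)$ moves by at most $3\alpha B$, and $g_k$ by at most $(1+\gamma)\alpha B\le2\alpha B$. It follows that, on every path,
$$
|Z_j-Z_{j-1}|\le|y_j(x)-y_{j-1}(x)|\,|g_j|+|y_{j-1}(x)|\,|g_j-g_{j-1}|\le7\alpha B^2 . \tag{14}
$$

Now apply (13), write $Z_k$ as the sum of its increments, and condition the $j$th summand on $\mathcal G_j$. The Markov property gives
$$
\begin{aligned}
\mathbb E[y_k(x)w_k(x)]&=\mathbb E\big[Z_k\,(\chi_k-d(x))\big]\\
&=\sum_{j=1}^k\mathbb E\Big[(Z_j-Z_{j-1})\big((P^b)^{k-j}(X_j,x)-d(x)\big)\Big].
\end{aligned}
$$
Each value of $\lfloor\ell/t_{\rm mix}\rfloor$ is taken by at most $\lceil t_{\rm mix}\rceil\le2t_{\rm mix}$ integers $\ell$. So (14) and Assumption 2 yield
$$
\big|\mathbb E[y_k(x)w_k(x)]\big|\le7\alpha B^2\sum_{\ell\ge0}2^{-\lfloor\ell/t_{\rm mix}\rfloor}\le28\,\alpha\,t_{\rm mix}B^2 .
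$$
Substituting this and $\mathbb E[w_k(x)^2]\le4B^2$ into (12), and using $t_{\rm mix}\ge1$, we obtain
$$
m_{k+1}\le(1-\alpha d(x))\,m_k+60\,\alpha^2t_{\rm mix}B^2 .
$$
Induction gives $m_k\le60\,\alpha t_{\rm mix}B^2/d(x)$. Lemma 3 with $v=64\,\alpha t_{\rm mix}W_{\max}/d_{\min}$ proves (11). ∎
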